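# Streaming center-based clustering in general metrics with exactly k stored points

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming algorithm for k-median or k-means must hold at least the k centers that it returns. In general metric spaces, the standard constant-factor algorithms hold on the order of $k\log n$ points for a stream of length n.

We study what is possible at the minimum. We give a one-pass algorithm that stores no points other than its k current centers and achieves approximation ratio $O(\log\log k)$ in every metric space. We also prove that no algorithm storing $k+O(1)$ points has a constant ratio: the ratio must be $\Omega(\sqrt{\log\log\log k})$, even with randomization and unlimited auxiliary memory.

# Chapter 1. Introduction

Center-based clustering describes a dataset through k representative points. When the data arrive as a stream, a discarded point can never become a center. The number of points that can be kept is therefore the basic resource.

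Badin's thesis [3] proposes to fix this resource first: given room for M points, how accurate can one pass be? Its construction needs $M>(\gamma-1)k(1+\log n)$ with $\gamma\approx164$, although its experiments succeed with much smaller values of γ. Their benchmark is a variant of `k-means++`, which keeps only k points but rescans the data to choose each of them.

This suggests taking the question to its limit, $M=k$. There is then no summary to cluster at the end. The memory is the solution, and every point that enters it displaces a center for good.

## 1.1 Previous work

Building on Meyerson's online facility location algorithm [17], Charikar, O'Callaghan and Panigrahy [7] obtained a constant approximation with $O(k\log^2n)$ points. Braverman et al. [5] reduced this to $O(k\log n)$, and Braverman, Lang, Levin and Rudoy [4] improved the constant. Space independent of n is known for randomly ordered streams [15] and for Euclidean data [9]. All of these methods maintain a summary larger than the solution.

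Storing only the solution suffices for a constant ratio in k-center, by the doubling algorithm of Charikar, Chekuri, Feder and Motwani [6]. It also suffices in facility location, where the number of centers is free, by a result of Fotakis [14].

For k-median, a related model requires that clusters only be merged. There, deterministic algorithms with k clusters have ratio $\Omega(k)$ [8], while $O(k)$ clusters allow a constant ratio [13]. Ackerman and Dasgupta [1] show that extra clusters also help incremental methods recover well-separated clusterings.

We know of no published $o(\log k)$ guarantee for k-median or k-means with k stored points, and of no superconstant lower bound for randomized algorithms in this setting.

## 1.2 Summary of contributions

**An algorithm (Theorem 8).** `InPlace` makes one pass and stores at most k points, each with $\mathrm{polylog}\,k$ auxiliary numbers. With probability at least $1-\varepsilon$, for any $\varepsilon\ge1/\log k$, these points are an $O(\varepsilon^{-1}\log\log k)$-approximate solution. The algorithm needs no knowledge of the stream length, the optimum cost or the doubling dimension. For comparison, `k-means++` makes k passes and has expected ratio $\Theta(\log k)$ [2].

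**A lower bound (Theorem 11).** An algorithm that stores $k+s$ points and succeeds with probability 3/4 has ratio $\Omega(\sqrt{\log\log\log k}/(s+1))$. This separates k-median and k-means from k-center and facility location. The two bounds do not match.

Several ingredients of the algorithm are known. The doubling threshold comes from [6, 7], and random priorities are used in [11, 10]. Disjoint balls whose radius is inversely proportional to their weight go back to Mettu and Plaxton [16]. Replacing a center by a nearby newcomer appears in [14]. Our eviction rule adapts the marking algorithm for paging [12].

The new step concerns the errors of the priorities. Informally, the largest priority in a cluster estimates its size, and it is too small by a factor H with probability about $e^{-H}$. Over k clusters, this costs a factor $\log k$. We correct the estimate with deterministic counts, which work as long as the cluster keeps a center. A paging argument shows that the clusters that lose their center exceed the number the optimum can pay for by only a factor $\mathrm{polylog}\,k$. It then suffices to take $e^H=\mathrm{polylog}\,k$.

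## 1.3 Structure of this paper

Chapter 2 fixes the model. Chapter 3 describes and analyzes the algorithm, Chapter 4 proves the lower bound, and Chapter 5 lists what remains open.

# Chapter 2. Preliminary notions

Let X be a finite sequence of points, possibly repeated, in a **metric space** $(\mathcal M,\delta)$. We write $B(a,r)$ for the closed ball of radius r around a. For a fixed integer $z\ge1$, let

$$\nu_X(S)=\sum_{x\in X}\delta(x,S)^z,\qquad \nu^\star=\min_{K\subseteq\mathcal M,\ |K|\le k}\nu_X(K).$$

The case $z=1$ is **k-median** and the case $z=2$ is **k-means**. Hidden constants depend only on z, and k is assumed to exceed a constant depending on z.

**Definition (M-slot algorithm).** *An M-slot algorithm reads X once, without knowing its length, and keeps at most M input points between arrivals. It learns about the points only by evaluating distances among those it keeps and the one arriving. It may also store numbers. Its output consists of stored points.*

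The stream does not depend on the random choices of the algorithm. Since its length is unknown, any guarantee applies to each fixed prefix.

# Chapter 3. A streaming algorithm with k slots

Section 3.1 presents `InPlace`, and Section 3.2 bounds its approximation factor.

## 3.1 Pseudocode and description

Let Λ be the least power of 4 that is at least $\log^2k$, and set

$$H=\lceil C\log\log k\rceil,\qquad N=H\Lambda^z,\qquad \eta=2^{-14}.$$

The constant C is chosen last. For large k we have $H\le\Lambda$, so the exponents in the factors $\Lambda^{O(1)}$ below do not depend on C.

Each input point is processed $4N$ times in a row. This scales all costs equally, and from now on X denotes the stream of copies. Each $x\in X$ draws an independent **priority** $\omega(x)\in\{1,4,16,\dots\}$ with $\Pr[\omega(x)\ge4^j]=4^{-jz}$.

The algorithm keeps a set S and a threshold τ, initially 0. A period in which τ is constant is a **level**. Each stored point has a **weight** $w(a)$, initially its priority. The **score** of two points is

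$$\sigma(a,b)=\delta(a,b)\min\{w(a),w(b)\}.$$

Two points with $w(a)\le w(b)$ **conflict** if $\delta(a,b)\le\tau/w(a)+2\tau/w(b)$.

**Records and boosts.** Each point x has a **record**, consisting of its priority and a length, initially 0. The point holding this record is the **host** of x, initially x itself. When a **absorbs** b, the point b is discarded and its records *hop* to a, their lengths increasing by $\delta(a,b)$. The length of a record thus bounds the distance from its point to its host.

A stored point a can be **boosted** to weight $W=4w(a)$ if it holds N records of priority at least $W/\Lambda$ and length at most $\eta\tau/W$. Weights change in no other way.

**Evictions.** Some stored points are **pinned**, and some belong to a **pool** U of eviction candidates. A boosted point is unpinned. A boosted or absorbed point leaves the pool. We use two more relations.

- A stored point a **covers** another stored point b if $\sigma(a,b)\le21\tau$ and either $w(a)>w(b)$, or $w(a)=w(b)$ and b is not pinned.
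- An arriving point x **touches** b if $\delta(x,b)\le\tau/(4w(b))$ and $\omega(x)\ge w(b)/1024$.

**Algorithm 1** `InPlace`. Initially $S=U=\emptyset$ and $\tau=0$.

```
 1: for each arriving point x do
 2:   draw ω(x); w(x) ← ω(x); create the record of x
 3:   remove from U every point touched by x
 4:   if x conflicts with some a ∈ S with w(a) ≥ w(x) then
 5:     the nearest such a absorbs x
 6:   else add x to S; if x conflicts with another b ∈ S, x absorbs b
 7:   perform all possible boosts
 8:   if |S| = k+1 then
 9:     while all scores in S exceed 8τ do
10:       τ ← 2τ  (if τ = 0: a power of 2 such that all scores exceed 4τ)
11:       unpin all points; U ← ∅; t ← 0                     ▷ new level
12:       perform all possible boosts
13:     remove from U the points that are not covered
14:     if U = ∅ and t < Λ then t ← t+1; U ← covered points  ▷ new round
15:     if U ≠ ∅ then pick b ∈ U uniformly at random, and some a covering b
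16:     else pick a, b such that a covers b and σ(a,b) ≤ 8τ
17:     if w(a) = w(b) then
18:       if some pinned a′ has w(a′) = w(a) and σ(a,a′) ≤ 21τ
          then a ← a′ else pin a
19:     a absorbs b                                          ▷ b is evicted
20:     perform all possible boosts
21: return S
```

A **round** starts at line 14 and lasts until the pool is empty.

Records need not be stored individually. For each power of four $v\in(w(a)/\Lambda,w(a)]$, the point a keeps the N smallest lengths among its records of priority at least v. An absorbing point is never lighter than the absorbed one, and no record has priority above the weight of its host. These lists can therefore be merged, and they decide every boost.

This takes $O(N\log\Lambda)=\mathrm{polylog}\,k$ numbers per slot. The running time is polynomial in k per arrival and per doubling of τ.

## 3.2 Analysis

We treat lines 2–6, lines 10–11, lines 13–19 and each single boost as indivisible operations. A *moment* is a time between two operations.

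**Lemma 1.** *The following hold at every moment.*

*(a) No two stored points conflict. In particular, distinct $a,b\in S$ satisfy*

$$\delta(a,b)>\tau/w(a)+\tau/w(b).\tag{1}$$

*Moreover, $|S|\ge k$ if $\tau>0$.*

*(b) Of any two stored points with score at most $21\tau$, one covers the other.*

*(c) The weight of the host of a record never decreases. For any w and τ′, a record makes at most three hops at level τ′ from hosts of weight w, each of length at most $42\tau'/w$.*

*(d) If a point once had weight W, its host has weight at least W and lies within $336\tau/W$ of it.*

*Proof.* (a) Suppose that in line 6 the point x conflicts with both a and b, where $w(a)\le w(b)\le w(x)/4$. Then

$$\delta(a,b)\le\frac\tau{w(a)}+\frac\tau{w(b)}+\frac{4\tau}{w(x)}\le\frac\tau{w(a)}+\frac{2\tau}{w(b)},$$

so a and b already conflicted. Hence line 6 leaves no conflict and does not shrink S. Raising a weight creates no conflict. After line 10 all scores exceed $4\tau$, whereas conflicting points have score at most $3\tau$.

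(b) By line 18, two pinned points of equal weight have score above $21\tau$.

(c) The first claim and the length bound follow from lines 5, 6 and 15–19. From weight w there is at most one hop to a heavier host. A hop between equal weights in line 5 can only be the first hop of the record. A hop between equal weights in line 19 ends at a pinned host, which cannot make another such hop until its weight or the level changes.

(d) Summing (c) over levels $\tau'\le\tau$ and weights $w\ge W$ gives $3\cdot42\cdot2\cdot\frac43\cdot\tau/W$. □

### Good and bad points

If τ stays 0, the output has cost 0. This covers the case $\nu^\star=0$, so assume $\nu^\star>0$.

Fix optimal centers $o_i$ with nonempty clusters $C_i$, assigning all copies of a point to the same nearest center. Let $g(x)$ be the distance from x to its center. Let $n_i=|C_i|$ and $\nu_i=\sum_{x\in C_i}g(x)^z$, and let $\rho_i$ be the distance from $o_i$ to the nearest other center (infinite if there is none).

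**Definition.** *A point $a\in C_i$ is **inner** if $g(a)\le\rho_i/4$. At level τ, it is **good** if $w(a)g(a)\le2\eta\tau$, and **bad** otherwise. A good stored point a is **proper** if $B(a,\tau/w(a))$ contains only one optimal center. A point $y\in X$ is a **suspect** for level τ if $\omega(y)g(y)>\eta\tau/\Lambda$.*

Two good points of the same cluster conflict, so a cluster has at most one good stored point. A proper point $a\in C_i$ satisfies $\rho_i\ge\tau/(2w(a))$ and is therefore inner.

Let

$$Q(\theta)=|\{y\in X:\omega(y)g(y)>\theta\}|,\qquad Z=\sup_{\theta>0}\theta^zQ(\theta).$$

Note that $\mathbb E\,Q(\theta)\le\nu^\star/\theta^z$.

**Lemma 2.** *(a) For every $\lambda>0$, $\Pr[Z>\lambda\nu^\star]\le6/\lambda$.*

*(b) At a level $\tau>0$, each bad stored point a has a suspect within $\eta\tau/w(a)$, and there are $O(Z/\tau^z)$ bad stored points.*

*(c) If a level $\tau>0$ is reached, then $\tau^z=O(Z)$. At each moment of that level, all but $O(Z/\tau^z)$ clusters have a proper point.*

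*Proof.* (a) Let $\theta_j^z=\lambda\nu^\star/j$. If $Z>\lambda\nu^\star$, then $Q(\theta_j)\ge j$ for some $j\ge1$. Since $Q(\theta_j)$ is a sum of independent indicators with mean at most $j/\lambda$, this has probability at most $(j/\lambda)^j/j!\le(e/\lambda)^j$. For $\lambda\ge6$, summing over j gives the claim.

(b) If a was never boosted, it is itself a suspect and is counted by $Q(2\eta\tau)$. Otherwise its last boost provides N points y within $\eta\tau/w(a)$, with $\omega(y)\ge w(a)/\Lambda$. They satisfy $g(y)>\eta\tau/w(a)$, so they are suspects. By (1), different stored points have disjoint sets of such witnesses. The number β of bad points is thus at most

$$Q(2\eta\tau)+Q(\eta\tau/\Lambda)/N\le2Z/(\eta\tau)^z.$$

(c) When the level starts, $k+1$ points are stored, so one of them is bad and $\tau^z=O(Z)$. At any moment there are at least $k-\beta$ good points. Their balls $B(a,\tau/w(a))$ are disjoint, and each contains a center. At most β of these balls can contain a second center, so at least $k-2\beta$ points are proper. □

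### Few clusters lose their center

Fix a level $\tau>0$, and let $c=Q(\eta\tau/\Lambda)$ be its number of suspects. By Lemma 2(b) and (1), at most c stored points are bad at any moment.

**Lemma 3.** *Given all the priorities, the expected number of good points evicted in one round is $O(c\log k)$.*

*Proof.* First we show that, after a good point b is evicted, its cluster regains a good stored point in this level only through an arrival that touches b.

Let x be such a later good point. It was not stored together with b, so it arrived afterwards. If $\omega(x)<w(b)/1024$, then by Lemma 1(d) the host y of b satisfied

$$\delta(x,y)\le2\eta\tau/\omega(x)+(2\eta+336)\tau/w(b)<\tau/\omega(x),$$

and x would have been absorbed in line 5. Hence $\omega(x)\ge w(b)/1024$. It follows that $\delta(x,b)\le2\eta\cdot1025\,\tau/w(b)\le\tau/(4w(b))$, so x touches b.

Now condition also on the execution before the round. Weights are constant inside the pool. Each member b therefore has a predetermined time $T_b$, possibly infinite, of the next arrival touching it, and b is out of the pool after that time.

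Let U′ be the set of good members of the pool. Group the executions of line 15 into blocks: a block starting with $|U'|=m\ge1$ continues as long as $|U'|\ge3m/4$. There are $O(\log k)$ blocks.

At the start of a block, let V consist of the $\lceil m/2\rceil$ members of U′ with the latest times $T_b$. None of these times passes during the block, since that would leave $|U'|<m/2$. Also $|U'\cap V|\ge m/4$ throughout. Each good victim thus lies in V with conditional probability at least 1/4.

Victims from V belong to distinct clusters, which have no good stored point for the rest of the block. But at line 15 at least $k+1-c$ stored points are good, so fewer than c clusters lack one. A block therefore has at most c victims from V, and at most $4c$ good victims in expectation. □

**Definition (Lapse).** *A cluster **lapses** at level τ if, at some moment of that level, it has no stored point that is both good and inner.*

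**Lemma 4.** *The expected number of clusters that lapse at level τ is at most $\Lambda^{O(1)}\nu^\star/\tau^z+k^{-4}$.*

*Proof.* Suppose the level is reached. Let $S_0$ be the $k+1$ points stored at its start, with weights $w_0$. Their scores exceed $4\tau$, so the balls $B(a,2\tau/w_0(a))$ are disjoint.

Call $a\in S_0$ *regular* if its ball contains no suspect and exactly one center. At most c balls contain a suspect. Each of the others surrounds a good point and contains its center, so at most c of them contain two centers. Hence at least $k+1-2c$ points are regular. The *heir* of a regular point is its host, up to the first time that host is evicted.

*Step 1: the heir of a regular $a\in C_i$ is always a good inner point of $C_i$.* We argue by induction. A good heir h in $C_i$ lies within $4\eta\tau/w_0(a)$ of a. A boost cannot make h bad, because Lemma 2(b) would place a suspect in the ball of a.

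If an arrival x absorbs h, then $\delta(x,a)\le(1.5+4\eta)\tau/w_0(a)$. So x is not a suspect, and is good. Its center lies in the ball of a and must be $o_i$. Finally, $\rho_i\ge\tau/w_0(a)$, so good heirs are inner.

Consequently, the cluster of a regular point lapses only if its heir is evicted. Lemma 3 bounds such evictions through line 15. It remains to consider line 16.

*Step 2: light hosts are rarely touched often.* Call $a\in S_0$ *stubborn* if its host is touched at least $\Lambda/3$ times in this level while having weight at most $4w_0(a)$.

Given the past, and given that x touches the host h, we have $\omega(x)\ge4w(h)$ with probability at least $4096^{-z}$. In that case x absorbs h. Indeed, x conflicts with h, and a point absorbing x in line 5 would lie within $3\tau/\omega(x)+\tau/(4w(h))\le\tau/w(h)$ of h, against (1).

At most two such absorptions can start from weight at most $4w_0(a)$. So a is stubborn with probability $e^{-\Omega(\Lambda)}\le k^{-6}$.

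*Step 3: after the rounds, heirs are far apart.* At the first execution of line 16, let $\mathcal H$ be the set of surviving heirs of regular points that are not stubborn. We claim that all scores in $\mathcal H$ exceed $20\tau$.

Suppose two of these heirs violate this. Let D be the distance between their centers, and let m be the smaller of their two weights, which is nondecreasing in time. By Step 1, their score always differs from $Dm$ by at most $4\eta\tau$. It was therefore at most $21\tau$ throughout the level so far. Since it initially exceeded $4\tau$, and weights are powers of 4, m has grown by a factor at most 4.

In each of the Λ rounds, one of the two heirs, of weight m, is covered by the other and enters the pool. It remains covered unless it is absorbed, boosted or newly pinned. As it is not evicted, it can leave the pool only after a touch, a weight increase or a pinning.

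Each of the two heirs undergoes at most two weight increases and two pinnings while its weight is at most four times the initial one. So one of them is touched at least $(\Lambda-8)/2\ge\Lambda/3$ times at such a weight. This contradicts the definition of $\mathcal H$.

*Step 4: line 16 spares most of $\mathcal H$.* With the weights at that time, the balls $B(h,10\tau/w(h))$ for $h\in\mathcal H$ are disjoint, and each contains a center. At most $k-|\mathcal H|$ of them contain a second center, and at most c contain a suspect.

Take any other such ball, and suppose its heir is later evicted through line 16. The covering point a chosen there has $w(a)\ge w(h)$ and lies within $(8+4\eta)\tau/w(h)$ of h. If a is bad, the ball contains a suspect. If a is good, its center lies in the ball, so a and the heir are two good stored points of one cluster. Both cases are impossible.

Let $c_1$ count the good points evicted through line 15, and $c_2$ the stubborn points. If line 16 is never executed, at most $2c+c_1$ clusters lapse. Otherwise $k-|\mathcal H|\le2c+c_1+c_2$, and at most $2(k-|\mathcal H|)+c$ clusters lapse. The claim follows from $\mathbb E\,c\le(\Lambda/\eta)^z\nu^\star/\tau^z$, Lemma 3 applied to the Λ rounds, and Step 2. □

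### Heavy points stay close to the centers

Let $\tau_{\min}=(\nu^\star/k^3)^{1/z}$, and let $\mathcal T$ be the set of powers of two with $\tau\ge\tau_{\min}$ and $\tau^z\le k\nu^\star$. Then $|\mathcal T|=O(\log k)$. For the analysis, we stop the execution if $\tau^z$ exceeds $k\nu^\star$. Theorem 8 accounts for this event.

Let $u_i$ be the largest power of four with $4Nu_i^z\le n_i$, so that $u_i\ge1$. Set $W_i=\Lambda u_i$ and $V_i=W_i/1024$. Then

$$n_i/u_i^z=\Theta(N),\qquad n_i/W_i^z=\Theta(H).$$

Let $r_i(v)$ be the largest $g(a)$ over the points $a\in C_i$ that have priority at least v, or that are inner and ever reach weight at least v. It is 0 if there are no such points. Write $r_i=r_i(u_i)$ and $\gamma_i=r_i(V_i)$, so that $\gamma_i\le r_i$. Also let

$$G_i(v)=\sum_{y\in C_i:\ \omega(y)\ge v}g(y)^z,\qquad\text{so that}\quad\mathbb E\,G_i(v)\le\nu_i/v^z.$$

**Definition (Unlucky weight).** *A power of four W is **unlucky** for $C_i$ if, for some $\tau\in\mathcal T$, the ball $B(o_i,3\eta\tau/W)$ contains at least N points of priority at least $W/\Lambda$, and none of the first N of them has priority at least $1024W$.*

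**Lemma 5.** *If W is not unlucky for $C_i$, then*

$$r_i(W)^z\le G_i(W)+2^zG_i(W/\Lambda)/N+(\tau_{\min}/W)^z.$$

*Proof.* The first term handles points of priority at least W. Any other point a in the definition of $r_i(W)$ is inner and was boosted to exactly W, at some level τ.

If $g(a)>2\eta\tau/W$, the N points justifying the boost lie within $g(a)/2$ of a. They belong to $C_i$ and have $g\ge g(a)/2$, so the second term applies. If $g(a)\le2\eta\tau/W$ and $\tau<\tau_{\min}$, the third term applies.

In the remaining case $\tau\in\mathcal T$, and those N points lie in $B(o_i,3\eta\tau/W)$. The first N points of priority at least $W/\Lambda$ in this ball have therefore arrived. Since W is not unlucky, one of them has priority at least $1024W$. By Lemma 1(d), its host is heavier than a and lies within $(5\eta+336/1024)\tau/W$ of a. This contradicts (1). □

Split $C_i$ into two halves by arrival order. Let $F_i$ be the event that no point of the second half has priority at least $W_i$. Put

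$$p=|\mathcal T|\exp\big(-H/(2\cdot1024^z)\big).$$

By taking C large, we can make p smaller than any prescribed power of $1/\Lambda$. Even conditioned on the priority of one point,

$$\Pr[F_i]\le\exp\big(-n_i/(4W_i^z)\big)\le e^{-H}\le p.$$

**Lemma 6.** *For C large enough,*

$$\mathbb E[n_ir_i^z\mathbf 1_{F_i}]\le\Lambda^{O(1)}(p\,\nu_i+\nu^\star/k^3),\qquad\sum_i\mathbb E[n_i\gamma_i^z]=O(H\nu^\star).$$

*Proof.* Condition on the priority of one point y, and on the truncated priorities $\min\{\omega(x),W/\Lambda\}$ of all points. For each τ, this determines the first N points in the definition of an unlucky weight. At least $N-1$ of them still reach priority $1024W$ independently, each with probability at least $(1024\Lambda)^{-z}$. So W is unlucky with conditional probability at most p.

Let $\Gamma=1024\Lambda$ and $v_j=u_i/\Gamma^j$. Let D be the least $j\ge0$ such that $v_j$ is not unlucky. It exists because weights below 1/1024 are never unlucky. Whether $v_j$ is unlucky depends only on the priorities truncated at $1024v_j=v_{j-1}/\Lambda$. Conditioning successively gives $\Pr[D\ge j\mid\omega(y)]\le p^j$.

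By Lemma 5,

$$r_i^z\le r_i(v_D)^z\le O\big(G_i(v_D/\Lambda)\big)+(\tau_{\min}/v_D)^z.$$

Let E be either $F_i$ or the event that $V_i$ is unlucky. Then $\Pr[E,\ D=j\mid\omega(y)]\le\min\{p,p^j\}$. Expanding $G_i$ point by point, we get

$$\mathbb E[n_ir_i^z\mathbf 1_E]\le O(N)\,(\Lambda^z\nu_i+\tau_{\min}^z)\sum_{j\ge0}\Gamma^{zj}\min\{p,p^j\}.$$

Once $\Gamma^zp\le1/2$, the sum is at most $3\Gamma^zp$. This proves the first bound, for both choices of E.

For the second bound, use $\gamma_i\le r_i$ when $V_i$ is unlucky, and Lemma 5 with $W=V_i$ otherwise. The latter case contributes $O(H\nu_i+H\nu^\star/k^3)$ in expectation. Summing over i completes the proof. □

### Boosts protect the remaining clusters

**Definition.** *For $f\in\mathcal T$, the cluster $C_i$ is*

- ***crowded** if $u_i\rho_i<f/\Lambda^5$;*
- ***noisy** if $u_ir_i>f/\Lambda^9$;*
- ***exposed** if it lapses, at some level in $[f/\Lambda^6,f]$, before its second half begins to arrive.*

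**Lemma 7.** *Suppose the final level is $f\in\mathcal T$, and the first half of $C_i$ contains N points of priority at least $u_i$. If $C_i$ is not crowded, noisy or exposed, then either one of its inner points reaches weight at least $W_i$, or $\delta(o_i,S)\le r_i$ at the end.*

*Proof.* Assume that no inner point of $C_i$ reaches weight $W_i$. Call an inner point of $C_i$ *heavy* if its weight is at least $u_i$. Heavy points lie within $r_i$ of $o_i$, and $r_i\le\rho_i/\Lambda^4\le\rho_i/12$. In particular, every point of $C_i$ with priority at least $u_i$ is heavy.

An *escape* is the absorption of a heavy point by a point that is not an inner point of $C_i$. Its length is at least $\rho_i/6$. By Lemma 1(c), it occurs at a level $\tau\ge u_i\rho_i/252\ge f/\Lambda^6$. At such a level

$$u_ir_i\le\tau/\Lambda^3,\tag{2}$$

so every heavy point is good.

Every escape is accompanied by a lapse. If the absorbed point was stored, it was the only good stored point of its cluster, and the lapse comes immediately afterwards. Otherwise an arriving heavy point x is absorbed by some a in line 5. Suppose a good inner point h of $C_i$ was stored just before.

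- If $w(h)\ge\omega(x)$, then h is heavy and conflicts with x. So $\delta(x,a)\le\delta(x,h)\le2r_i$, and a is inner.
- If $w(h)<\omega(x)$, then $\delta(a,h)\le(3/4+4\eta)\tau/w(h)$, against (1).

Both cases are impossible, so the cluster lapsed just before the escape.

As $C_i$ is not exposed, no escape occurs before its second half begins. If none ever occurs, the host of a heavy point is still heavy at the end, and $\delta(o_i,S)\le r_i$.

Otherwise, consider the last moment before the first escape at which all possible boosts had been performed. Its level τ is that of the escape. The N given records are all held by heavy points. These are good, hence equal to a single point h.

Every hop of these records had length at most $2r_i$. By Lemma 1(c), the inequality $\min\{a,b\}\le\sqrt{ab}$, and (2), each record has length at most

$$\sum_{\tau'\le\tau}\ \sum_{w\ge u_i}3\min\Big\{2r_i,\frac{42\tau'}w\Big\}=O\Big(\sqrt{\frac{r_i\tau}{u_i}}\Big)=O\Big(\frac{\tau}{u_i\Lambda^{3/2}}\Big)\le\frac{\eta\tau}{W_i}.$$

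Their priorities are at least $W_i/\Lambda$, and $4w(h)\le W_i$. So h could still be boosted, a contradiction. □

### The approximation factor

**Theorem 8.** *`InPlace` is a k-slot algorithm that keeps $\mathrm{polylog}\,k$ numbers per slot. For every stream in every metric space, and every $\varepsilon\in[1/\log k,1)$, its output satisfies*

$$\nu_X(S)=O(\varepsilon^{-1}\log\log k)\cdot\nu^\star$$

*with probability at least $1-\varepsilon$.*

*Proof.* Being crowded is a deterministic property. Let $\mathcal T'$ consist of the $f\in\mathcal T$ for which at most $\Lambda^2\nu^\star/f^z$ clusters are crowded. Let $f^*$ be the least element of $\mathcal T\setminus\mathcal T'$, if there is one. We use three events.

1. $Z\le24\nu^\star/\varepsilon$. By Lemma 2(a), this fails with probability at most $\varepsilon/4$.
2. The first half of every $C_i$ contains N points of priority at least $u_i$. The expected number is at least $2N$, so by a Chernoff bound this fails with probability at most $ke^{-N/4}\le1/\Lambda$.
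3. At most half of the clusters $C_i$ crowded for $f^*$ contain a point of priority at least $u_i\Lambda^4/2$. Each does so with probability $O(N/\Lambda^{4z})\le1/\Lambda$, so this fails with probability at most $2/\Lambda$.

Assume all three hold, and let $f>0$ be the final level. Since $Z\le\Lambda\nu^\star$, Lemma 2(c) gives $f^z\le k\nu^\star$, so the execution was not stopped.

We claim that $f\in\mathcal T'$ or $f<\tau_{\min}$. Otherwise $f\ge f^*$. Suppose a cluster $C_i$ crowded for $f^*$ ends with a proper point a. Then $w(a)\ge f/(2\rho_i)>u_i\Lambda^5/2$. Either a itself, or a point justifying its last boost, belongs to $C_i$ and has priority at least $w(a)/\Lambda$. By event 3, more than $\Lambda^2\nu^\star/(2f^z)$ clusters therefore lack a proper point. This contradicts Lemma 2(c).

Put $A_i=n_i\,\delta(o_i,S)^z$, so that $\nu_X(S)\le2^z(\nu^\star+\sum_iA_i)$. Call $C_i$ *anchored* if it contains a point of priority at least $W_i$, or an inner point that reaches weight at least $W_i$.

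*Anchored clusters.* By Lemma 1(d), some $y\in S$ has $w(y)\ge W_i$ and $\delta(o_i,y)\le\gamma_i+336f/W_i$. Hence

$$A_i=O(n_i\gamma_i^z+Hf^z).$$

If $C_i$ has a proper point a, the second term can be dropped. This is clear when $\gamma_i\ge f/W_i$. Otherwise $\delta(a,y)\le2\eta f/w(a)+337f/W_i$, and (1) forces $w(a)\ge V_i$. As a is inner, $g(a)\le\gamma_i$.

By Lemma 2(c), anchored clusters thus contribute $O(\sum_in_i\gamma_i^z+HZ)$ in total.

*Other clusters.* Here $F_i$ holds. Event 2 and Lemma 1(d) give

$$A_i=O(n_ir_i^z+Nf^z).$$

If $f<\tau_{\min}$, the second term is at most $N\nu^\star/k^3$. Otherwise $f\in\mathcal T'$. If $C_i$ is noisy, the second term is at most $\Lambda^{9z}n_ir_i^z$. If $C_i$ is not crowded, noisy or exposed, Lemma 7 gives $A_i\le n_ir_i^z$. These clusters therefore contribute at most

$$Y=\Lambda^{O(1)}\sum_i\mathbf 1_{F_i}\Big(n_ir_i^z+\frac{\nu^\star}{k^3}+\sum_{\phi\in\mathcal T'}\phi^z\,\mathbf 1[C_i\text{ is crowded or exposed for }\phi]\Big).$$

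We bound the unconditional expectation of Y. For $\phi\in\mathcal T'$, Lemma 4 and the definition of $\mathcal T'$ show that the expected number of crowded or exposed clusters is at most $\Lambda^{O(1)}\nu^\star/\phi^z$. Exposure of $C_i$ is decided before its second half arrives, so it is independent of $F_i$. Together with Lemma 6, this gives

$$\mathbb E\,Y\le\Lambda^{O(1)}(p+k^{-2})\,\nu^\star\le\nu^\star$$

for C large enough.

By Lemma 6 and Markov's inequality, $\sum_in_i\gamma_i^z+Y=O(H\nu^\star/\varepsilon)$ except with probability $\varepsilon/4$. The total failure probability is at most $\varepsilon/2+3/\Lambda\le\varepsilon$, and $H=O(\log\log k)$. □

# Chapter 4. A lower bound

This chapter shows that the ratio must grow with k. We work in the uniform metric, where distinct locations are at distance 1, so the value of z is irrelevant.

The idea is that an algorithm must discard most of a long run of unfamiliar points, because they could be outliers. With small probability, such a run instead contains many copies of one location that the algorithm has forgotten. When k is large, we can repeat the experiment until this happens.

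## 4.1 Description

Let $R\ge1$ and $s\ge0$ be integers. Fix a $(k+s)$-slot algorithm whose stored points have cost at most $R\nu^\star$ with probability at least 3/4, on every stream. We thus allow it to use all $k+s$ points as centers. Set

$$m=s+2,\qquad\mu=3Rm,\qquad h=Rm\mu+1,\qquad J=5h,\qquad T=2^J\mu,$$

$$p_j=Rm2^j,\qquad q=\frac1{100\,T(p_J+1)},\qquad L=\lceil2q^{-T}\rceil.$$

We assume $k\ge400\,m\,e^L$ and derive a contradiction.

The **main stream** uses $k+m$ locations, called *items*. It starts with μ copies of each item and continues with L *stages* of T *steps*. In each step, every item is drawn independently with probability q, and the drawn items take turns in uniformly random order. At its turn, an item is presented to the algorithm unless it has already appeared h times.

An item is **missing** when no copy of it is stored. The algorithm is **defeated** if, at some time, an item that has appeared h times is missing. That item never returns, so the final cost is at least h.

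Each item is never drawn with probability $(1-q)^{LT}\ge e^{-L}$. By Chebyshev's inequality, with probability at least 0.99 there are m items that are never drawn. Then $\nu^\star\le m\mu<h/R$. Hence

$$\Pr[\text{defeat}]\le0.26.\tag{3}$$

A **decoy stage** is a stage with one extra point in each step, inserted at a uniformly random position among the drawn items. Each extra point is at a new location and is called a **joker**.

Divide a decoy stage into J blocks, where block j ends with step $2^j\mu$. Block j is **tight** if at most $p_j$ items are missing at its end. The stage is **clean** if no drawn item is missing at its turn. It is **slow** if it is clean and has at least h tight blocks.

## 4.2 Analysis

**Lemma 9.** *Run the main stream up to the start of any fixed stage, and then run a decoy stage. The decoy stage is slow with probability at least 0.4.*

*Proof.* Stop the stream after block j. With probability at least 0.99, some m items have never been drawn, and then $\nu^\star\le m\mu+2^j\mu\le m2^j\mu$. Each missing item costs at least μ, so the block is tight with probability at least 0.74. By Markov's inequality, fewer than h of the $5h$ blocks are tight with probability at most 0.325.

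Consider the first $p_J+1$ items to be missing during the stage, or all of them if there are fewer. Once an item is missing, its conditional probability of having a later turn in the stage is at most $qT$. For the current step, this follows by generating the order from independent uniform timestamps. With probability at least 0.99, none of these items has a later turn, and they all stay missing.

If in addition block J is tight, there are at most $p_J$ of them. They are then the only items ever missing, and the stage is clean. The probability of being slow is at least $1-0.325-0.01-0.26>0.4$. □

**Lemma 10.** *Fix the random choices of the algorithm and the main stream up to the start of a stage. The probability of defeat by the end of that stage is at least $q^T$ times the probability that a decoy stage in its place is slow.*

*Proof.* Take a slow outcome of the decoy stage. We label each joker with an item, so as to obtain an outcome of the main stage.

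By cleanness, missing items stay missing. Whenever ι jokers are stored, at least $k+m-(k+s-\iota)=\iota+2$ items are missing. Let A be an item missing at the start.

Block j contains at least $2^{j-1}\mu>p_j$ jokers. If it is tight, one of them is not stored at its end. Choose such a joker in each of the first h tight blocks, and label it A.

Label the other jokers in order. For each, choose an item other than A that is missing at the start of its step and is not the label of a joker stored at that time. The count $\iota+2$ shows that such an item exists.

When a joker arrives, its label differs from every stored item and from the label of every stored joker. By cleanness, that label is not drawn in the same step or in any later one. Replacing jokers by their labels therefore gives a valid outcome of the main stage, in which the algorithm sees the same distances and makes the same decisions.

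This correspondence can break only when a label is not presented because it has already appeared h times. That item is then missing, so the algorithm is defeated. If the correspondence does not break, A has appeared h times and is missing after the h-th tight block. The algorithm is again defeated.

The labeling map is injective. Given its image, we can replay the decoy execution, recognizing an entry as a joker exactly when its item is missing in that execution.

Finally, a decoy step with ℓ drawn items in a given arrangement has probability $q^\ell(1-q)^{k+m-\ell}/(\ell+1)!$. Its image has probability $q^{\ell+1}(1-q)^{k+m-\ell-1}/(\ell+1)!$. The ratio is at least q for each of the T steps. □

**Theorem 11.** *If a $(k+s)$-slot algorithm returns an R-approximation with probability at least 3/4 on every stream in the uniform metric, then*

$$R=\Omega\left(\frac{\sqrt{\log\log\log k}}{s+1}\right).$$

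*This holds regardless of its running time and auxiliary memory.*

*Proof.* We may round R up to an integer. Suppose $k\ge400\,m\,e^L$. Fix a stage, and average Lemma 10 over the histories in which the algorithm is not yet defeated. By Lemma 9 and (3), the first defeat occurs in this stage with probability at least $(0.4-0.26)q^T$.

Summing over the L stages gives a probability of defeat of at least 0.28, contradicting (3). Hence $k<400\,m\,e^L$. Since $\log L=2^{O(J)}$ and $J=O(R^2m^2)$, we conclude that $\log\log\log k=O(R^2m^2)$. □

By Markov's inequality, the same lower bound holds for the expected approximation ratio.

# Chapter 5. Conclusions

One pass and k stored points suffice to approximate k-median and k-means within $O(\log\log k)$ in any metric space. A loss that grows with k is unavoidable, even with a constant number of additional slots.

The main open question is the exact growth rate, which lies between $\sqrt{\log\log\log k}$ and $\log\log k$. It is also open how many additional slots are needed for a constant ratio, and whether a constant number of counters per center suffices for our upper bound. Finally, `InPlace` returns centers but not cluster sizes, and its constants are far from practical. We have not evaluated it experimentally.

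# Bibliography

[1] M. Ackerman and S. Dasgupta. Incremental clustering: The case for extra clusters. In *NIPS*, 2014.

[2] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, 2007.

[3] L. Badin. *Streaming algorithms for center-based clustering in general metrics*. Master's thesis, Università degli Studi di Padova, 2022.

[4] V. Braverman, H. Lang, K. Levin, and Y. Rudoy. Metric k-median clustering in insertion-only streams. *Discrete Applied Mathematics*, 304:164–180, 2021.

[5] V. Braverman, A. Meyerson, R. Ostrovsky, A. Roytman, M. Shindler, and B. Tagiku. Streaming k-means on well-clusterable data. In *SODA*, 2011.

[6] M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM Journal on Computing*, 33(6):1417–1440, 2004.

[7] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. In *STOC*, 2003.

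[8] M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. In *STOC*, 2001.

[9] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

[10] A. Czumaj, G. Gao, S. H.-C. Jiang, R. Krauthgamer, and P. Veselý. Fully-scalable MPC algorithms for clustering in high dimension. arXiv:2307.07848, 2024.

[11] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6), 2007.

[12] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, and N. Young. Competitive paging algorithms. *Journal of Algorithms*, 12(4), 1991.

[13] D. Fotakis. Incremental algorithms for facility location and k-median. *Theoretical Computer Science*, 361, 2006.

[14] D. Fotakis. Memoryless facility location in one pass. *ACM Transactions on Algorithms*, 7(4), 2011.

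[15] H. Lang. Online facility location on semi-random streams. arXiv:1711.09384, 2017.

[16] R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

[17] A. Meyerson. Online facility location. In *FOCS*, 2001.
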